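\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Def}{\mathcal{D}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{How many residual degrees of freedom does reduced rank regression need under finite variance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian errors, adaptive nuclear norm penalization has prediction error of order $r(r_x+q)$, where $r$ is the rank of the coefficient matrix, $r_x$ the rank of the design and $q$ the number of responses. We ask how much of this rate survives when the errors are independent and identically distributed with only a known bound on their variance. The answer depends on the number $k=n-r_x$ of residual degrees of freedom. For every design, every estimator has worst-case risk at least of order $r\{q+r_x(q/r)^{2/(k+4)}\}$. Conversely, if $64\log n\le k\le r_x$, then for all but a fraction $3/n$ of designs a new weighted rank penalty attains the Gaussian rate, with no logarithmic loss and no condition on the size or coherence of the signal. Thus, for bounded rank and $q$ of order $n$, the order $\log n$ is the threshold for $k$. We also find the whole transition: for a uniformly random column space and $0\le k\le r_x$, the minimax risk, averaged over the design with the error law held fixed, is $r\{q+r_x(q/r)^{2/(k+2)}\}$ up to absolute constants. In the same averaged sense, the general lower bound is attained for each fixed $k\ge1$. The estimator is not claimed to be computable in polynomial time.
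\end{abstract}

\section{Introduction}

Suppose that $q$ responses and $p$ predictors are recorded on each of $n$ units, and that they are related by
\begin{equation}
Y=XC+E. \label{model}
\end{equation}
Here $X$ is an $n\times p$ design of rank $r_x$, the $p\times q$ matrix $C$ has low rank $r^*=r(C)$, and the entries of $E$ are independent with mean zero and variance at most $\sigma^2$. Let $P$ be the projection onto the column space of $X$, let $Q=I-P$, and let $k=n-r_x$.

Reduced rank regression originates with \citet{anderson} and \citet{izenman}. In high dimensions, \citet{bunea} analyzed the rank selection criterion (RSC), which hard-thresholds the singular values of $PY$. \citet{chen} introduced the adaptive nuclear norm (ANN) estimator, which thresholds them continuously. They formulate (\ref{model}) with finite variance, and prove under Gaussian errors that $\|X\hat C-XC\|_F^2$ is of order $\sigma^2r^*(r_x+q)$ with high probability when the nonzero singular values of $XC$ are large enough. We call this the Gaussian rate. It is minimax optimal \citep[see][]{rohde}, and it requires nothing of the design. In particular it holds for nearly saturated designs, in which $k$ is small or zero.

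Less is known when the tails are heavy. The analyses of RSC and ANN rest on the spectral norm of $PE$. This norm has its Gaussian order under $4+\epsilon$ moments \citep{vershynin}, but in general not under fewer than four \citep{bai}. Robust alternatives bring conditions of their own. \citet{she} model outliers by a sparse mean shift. \citet{fan} truncate the data, assuming a random design and moment bounds on the responses themselves, which limit the signal. \citet{tan} use the Huber loss under a restricted eigenvalue condition, with $n$ exceeding the squared number of nonzero coefficients. These results do not address an unrestricted low-rank signal on a nearly saturated design, and we know of no published minimax rate for that setting. The difficulty is that most leverages are then close to one. A single gross error is reproduced almost exactly by $PY$, where it looks like a signal of rank one.

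We show that a very small number of residual degrees of freedom resolves this ambiguity, and we determine what each one is worth. To fix ideas, take rank one, $\sigma=1$, $q\asymp n$ and $k\le r_x$. Every estimator based on $PY$ alone has worst-case risk at least of order $n^2$, the order of least squares. For a uniformly random column space, the minimax risk averaged over the design has order
\[
n^{1+2/(k+2)},
\]
that is, $n^2,\ n^{5/3},\ n^{3/2},\dots$ for $k=0,1,2,\dots$. No design does better than $n^{1+2/(k+4)}$, so none attains the Gaussian rate $n$ when $k=o(\log n)$. When $k\ge64\log n$, most fixed designs attain it for all error laws at once, although their average leverage $1-k/n$ may tend to one.

The upper bounds rest on two ideas. First, a noise matrix with finite variance splits into one part controlled by its row norms and another controlled by its column norms. Second, a low-rank candidate can absorb a heavy row or column only if it is coherent there, and each coherent row or column needs to be checked against the residuals in just one direction. The proof of the splitting adapts the nonbacktracking method of \citet{bbk}. It is related to the regularization of random matrices by deleting rows, columns or submatrices \citep{le,rebrova,jain}. Examining errors through a matrix that annihilates the design is the device of \citet{candes}, and estimating lengths from $O(\log n)$ random projections goes back to \citet{jl}. Separate treatment of the few rows of high leverage is familiar from matrix sampling \citep{cohen}.

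Below, $\|\cdot\|$ is the Euclidean or spectral norm, $A_{i\cdot}$ and $A_{\cdot j}$ are the rows and columns of $A$, and $\circ$ is the entrywise product. The letters $c,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line. All proofs are in the Appendix.

\section{Envelope-weighted rank penalty}\label{sec:pen}

We first treat the denoising problem $Y=M+E$, where $M$ is a fixed $n\times q$ matrix. Put $N=n+q$. In this section, in Section \ref{sec:env} and in the proofs we rescale so that $\sigma=1$.

\begin{assumption}\label{as:err}
The entries of $E$ are independent, with mean zero and variance at most $\sigma^2$, where $\sigma$ is known.
\end{assumption}

When $q\asymp n$, this assumption allows $\|E\|$ to be of order $N$ rather than $\sqrt N$. The next result shows that the row and column norms account for all of the excess.

\begin{theorem}\label{th:split}
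Suppose Assumption \ref{as:err} holds with $\sigma=1$. Let $D$ and $D'$ be the positive diagonal matrices with $D_{ii}^2=N+\|E_{i\cdot}\|^2$ and $D_{jj}'^{\,2}=N+\|E_{\cdot j}\|^2$. Then $E=S+S'+R$, where, with $K=300$,
\[
\|D^{-1}S\|\le K,\quad \|S'D'^{-1}\|\le K,\quad \max(|S_{ij}|,|S'_{ij}|)\le|E_{ij}|+1,\quad \E\|R\|_F^2\le c.
\]
\end{theorem}

Suppose that, besides $Y$, we observe a random matrix $B=(b_{ij})$ with $b_{ij}\ge\sqrt N$. We call $B$ an envelope. It may depend on $E$ in any way, and its purpose is to be large where $E$ is large. For vectors $v$ and $b$, let
\[
\phi(v,b)=\min_J\Big\{\sum_{j\in J}v_j^2:\ \sum_{j\notin J}v_j^2/b_j^2\le1\Big\}.
\]
This is the least sum of squares that must be discarded for $v$ to fit in the ellipsoid with semi-axes $b_j$. The deficiency of the envelope is
\begin{equation}
\Def=\sum_i\phi(E_{i\cdot},B_{i\cdot})+\sum_j\phi(E_{\cdot j},B_{\cdot j}).\label{def}
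\end{equation}

We next isolate the coherent part of each row of a candidate $A\in\R^{n\times q}$. Let $\ell_i(A)$ be the $i$th diagonal entry of the projection onto the column space of $A$, so that $\sum_i\ell_i(A)=r(A)$. Fix $\varepsilon=1/(16K)$. Among the minimizers of $\|A_{i\cdot}-x^\T A\|$ over $\|x\|\le\varepsilon$, let $x_i$ be the one of least norm, and write
\begin{equation}
A_{i\cdot}=x_i^\T A+t_iz_i,\qquad t_i\ge0.\label{rowdec}
\end{equation}
Here $z_i=z_i(A)$ is a unit row vector if $t_i>0$, and is zero otherwise. Projecting the $i$th coordinate vector onto the column space of $A$ gives an $x$ with $x^\T A=A_{i\cdot}$ and $\|x\|^2=\ell_i(A)$. Hence
\begin{equation}
\|x_i\|^2\le\min\{\ell_i(A),\varepsilon^2\},\qquad \#\{i:z_i\ne0\}\le r(A)/\varepsilon^2.\label{few}
\end{equation}
Define
\begin{align*}
\Pen_0(A;Y,B)&=\sum_i\Big[\ell_i(A)\{N+\|Y_{i\cdot}-A_{i\cdot}\|^2\}+\|B_{i\cdot}\circ z_i(A)\|^2\Big],\\
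\Pen(A)&=\Pen_0(A;Y,B)+\Pen_0(A^\T;Y^\T,B^\T).
\end{align*}
The terms $N\ell_i$ add up to the usual rank penalty. The next terms charge a candidate for leaning on a row or column that it leaves with a large residual. The last terms charge it for fitting a coherent direction in which the envelope is large. The estimator $\hat M$ is any measurable choice of $A$ that comes within $1$ of the infimum of
\begin{equation}
\|Y-A\|_F^2+\lambda\Pen(A),\qquad\lambda=16(K+2)^2.\label{crit}
\end{equation}
Such a choice exists because the criterion is semialgebraic in $(A,Y,B)$.

\begin{theorem}\label{th:oracle}
Suppose Assumption \ref{as:err} holds with $\sigma=1$. For every $M$ and every envelope,
\[
\E\|\hat M-M\|_F^2\le c\Big[\max\{r(M),1\}\max_{i,j}\E b_{ij}^2+\E\Def\Big].
\]
\end{theorem}

The envelope enters the first term only through the second moments of its individual entries. It may therefore be large at many positions where there is no gross error. This matters because a few residuals cannot locate the gross errors.

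\section{Envelope-weighted rank penalization in regression}

\subsection{Methods based on the least squares fit}

For given tuning parameters, the RSC, the ANN and nuclear norm penalized least squares depend on $Y$ only through $PY$. No method of this kind can profit from low rank under Assumption \ref{as:err}.

\begin{proposition}\label{prop:ls}
Let $X$ be fixed with $k\le r_x$. There is an error law with mean zero and variance $\sigma^2$ such that, for independent errors with this law, every estimator depending on $Y$ only through $PY$ satisfies $\sup_{r(C)\le1}\E\|X\hat C-XC\|_F^2\ge c\sigma^2r_xq$.
\end{proposition}

\subsection{An envelope built from the residuals}\label{sec:env}

Let $k\ge1$, and let $G$ be a $k\times n$ matrix with $GX=0$ and nonzero columns $g_1,\dots,g_n$. Then $GY=GE$ is observed and free of the signal. With $\bar g_i=g_i/\|g_i\|$ and a tuning parameter $\kappa\ge1$, set
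\begin{equation}
b_{ij}^2=50N+\kappa\big\{n+\|GY_{\cdot j}\|^2/k+\langle GY_{\cdot j},\bar g_i\rangle^2\big\}.\label{env}
\end{equation}
For Gaussian $G$, the middle term in braces estimates $\|E_{\cdot j}\|^2$ with $k$ degrees of freedom. The last term measures how strongly the residuals of response $j$ point toward unit $i$. For fixed $G$,
\begin{equation}
\E b_{ij}^2\le50N+\kappa(n+2\|G\|^2).\label{bmom}
\end{equation}
We compute $\hat M$ from (\ref{crit}) and take $\hat C$ with $X\hat C=P\hat M$. The projection can only reduce the distance to $M=XC$.

\section{Lower bounds and minimax rates}

Throughout this section $1\le r\le\min(r_x,q)$. We begin with a limit that no design can overcome.

\begin{theorem}\label{th:lower}
There is an error law with mean zero and variance $\sigma^2$, depending only on $(n,r_x,q,r,\sigma)$, with the following property. For independent errors with this law, every fixed design of rank $r_x$ and every estimator,
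\[
\sup_{r(C)\le r}\E\|X\hat C-XC\|_F^2\ge c\,\sigma^2r\big\{q+r_x(q/r)^{2/(k+4)}\big\}.
\]
\end{theorem}

The reason is that $n$ vectors in a residual space of dimension $k$ must contain many close pairs. Two opposite gross errors on such a pair leave almost no trace in the residuals. Once $k$ is logarithmic, this obstruction and all others disappear for most designs.

\begin{theorem}\label{th:fixed}
Let $k\ge64\log n$. There is a set of $r_x$-dimensional subspaces of $\R^n$, of uniform measure at least $1-3/n$, with the following property. If the column space of a fixed design $X$ is in this set, then an estimator depending only on $(X,Y,\sigma)$ satisfies
\[
\E\|X\hat C-XC\|_F^2\le c\,\sigma^2\max(r^*,1)(n+q)
\]
for every $q$, every $C$ and every $E$ obeying Assumption \ref{as:err}.
\end{theorem}

To compare the two results, and to describe the range between them, define
\begin{equation}
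\mathcal R_r=\inf_{\hat C}\ \sup_F\ \E_X\sup_{r(C)\le r}\E_F\big(\|X\hat C-XC\|_F^2\mid X\big).\label{risk}
\end{equation}
Here the errors are independent of one another and of $X$, and their common law $F$ has mean zero and variance at most $\sigma^2$. For a fixed design, (\ref{risk}) is the usual minimax risk. For a random design, the coefficient matrix may be chosen adversarially after $X$ is drawn, but the error law may not.

\begin{corollary}
Consider fixed designs with $n\to\infty$, $k\le r_x$, $q\asymp n$ and $r\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. If $k=o(\log n)$, then $\mathcal R_r/\{\sigma^2r(r_x+q)\}\to\infty$ for every sequence of designs. If $k\ge64\log n$, this ratio is bounded by an absolute constant for all but a fraction $3/n$ of column spaces.
\end{corollary}

The corollary is immediate from Theorems \ref{th:lower} and \ref{th:fixed}. The exact rate for every $k\le r_x$ can be found under the following condition.

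\begin{assumption}\label{as:haar}
The design is independent of $E$, and its column space is uniformly distributed over the $r_x$-dimensional subspaces of $\R^n$.
\end{assumption}

This holds, for example, when the rows of $X$ are independent centered Gaussian vectors with any common covariance matrix of rank $r_x\le n$.

\begin{theorem}\label{th:exact}
Suppose Assumption \ref{as:haar} holds and $0\le k\le r_x$. Then
\[
c^{-1}\le\frac{\mathcal R_r}{\sigma^2r\{q+r_x(q/r)^{2/(k+2)}\}}\le c,
\]
where $c$ does not depend on $n,k,q$ or $r$. The upper bound remains valid under Assumption \ref{as:err}, for an estimator that uses $\sigma$ and $r$.
\end{theorem}

The exponent is larger than in Theorem \ref{th:lower} because a uniformly random design has some units whose leverage is exceptionally close to one. On those units a single gross error can hide. A design that avoids them attains the general lower bound.

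\begin{theorem}\label{th:best}
Let $1\le k\le r_x$. There is a random design of rank $r_x$ for which
$\mathcal R_r\le c(k)\,\sigma^2r\{q+r_x(q/r)^{2/(k+4)}\}$, where $c(k)$ depends only on $k$.
\end{theorem}

The error law in Theorem \ref{th:lower} does not depend on the design, so that theorem also bounds (\ref{risk}) from below for random designs. Its exponent therefore cannot be increased for any fixed $k\ge1$.

\section{Discussion}

Under Gaussian errors with known variance the residuals are ancillary, and the bound of \citet{chen} does not involve $k$. Under finite variance no design-free bound of that order is possible. For the designs of Theorem \ref{th:exact}, the minimax rate moves from that of least squares to the Gaussian rate as $k$ goes from zero to order $\log n$.

Several questions remain. Criterion (\ref{crit}) is nonconvex and has no closed-form solution, and our constants are far from practical. We do not know whether all the rates above can be attained in polynomial time. For $k<64\log n$, our upper bounds average over the design with the error law held fixed. We have not shown that they hold for a fixed design and all error laws at once, as Theorem \ref{th:fixed} does. Adaptation to an unknown $\sigma$ and consistent rank selection are also not addressed.

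\appendix
\section{Technical details}

We write $\delta_i$ for the $i$th coordinate vector and use four standard facts.
\begin{itemize}
\item[(F1)] A sum of independent variables in $[0,\theta]$ with mean at most $\mu$ is at least $a\ge\mu$ with probability at most $(\e\mu/a)^{a/\theta}$.
\item[(F2)] $\Pb(\chi_k^2\le x)\le(\e x/k)^{k/2}$ for all $x>0$.
\item[(F3)] For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie in $[\sqrt a-\sqrt b-x,\sqrt a+\sqrt b+x]$ with probability at least $1-2\e^{-x^2/2}$. Each side fails with probability at most $\e^{-x^2/2}$ \citep[Theorem II.13]{ds}.
\item[(F4)] A subset of a ball of radius $\rho$ in $\R^k$ has an $\eta$-net of at most $(1+2\rho/\eta)^k$ points. Every unit vector lies in twice the convex hull of a $1/2$-net of the sphere.
\end{itemize}

\subsection*{Proof of Theorem \ref{th:split}}

\begin{proof}
If $N$ is bounded, take $R=E$. So assume that $N$ is large. Let $\tilde E$ be an independent copy of $E$ and put $W=E-\tilde E$. Regard the entries $w_f$ of $W$ as weights on the edges of the complete bipartite graph with $N$ vertices. For a vertex $v$ let $a_v^2=N+\sum_{f\ni v}w_f^2$, and let $H$ be the $n\times q$ matrix with entry $h_{uv}=h_{vu}=w_{uv}/(a_u+a_v)$ on the edge $uv$. Then
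\[
\sum_{f\ni v}h_f^2\le1,\qquad h_f^2\le w_f^2/(4N),\qquad \E w_f^2\le2.
\]
Given all the $|w_f|$, the signs of the nonzero $h_f$ are independent and uniform. Let $L$ be the nonbacktracking matrix, which acts on functions of directed edges by $(L\psi)_{uv}=\sum_{v'\ne u}h_{vv'}\psi_{vv'}$. Write $\rho(L)$ for its spectral radius.

We first show that $\rho(L)<100$ implies $\|H\|\le200$. For $\rho\ge100$ define a symmetric matrix $\Omega(\rho)$ by
\[
\{\Omega(\rho)y\}_v=y_v-\sum_{u}\frac{\rho h_{uv}y_u-h_{uv}^2y_v}{\rho^2-h_{uv}^2}.
\]
Suppose $\Omega(\rho)y=0$, and put $\psi_{uv}=(\rho y_v-h_{uv}y_u)/(\rho^2-h_{uv}^2)$. Then $\sum_{v'}h_{vv'}\psi_{vv'}=y_v$, and so $(L\psi)_{uv}=y_v-h_{uv}\psi_{vu}=\rho\psi_{uv}$. As $\rho>\rho(L)$, this forces $\psi=0$ and $y=0$. Thus $\Omega(\rho)$ is nonsingular for all $\rho\ge100$. It tends to $I$ as $\rho\to\infty$, so $\Omega(100)$ is positive definite. It differs from
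\[
I-\frac1{100}\begin{pmatrix}0&H\\H^\T&0\end{pmatrix}
\]
by a symmetric matrix whose absolute row sums are at most $1$. Hence $\|H\|\le200$.

Next let $m=\lceil\log N\rceil$ and use $\rho(L)^{2m}\le\|L^m\|_F^2$. The right side is a sum over pairs of nonbacktracking walks of length $m$ with the same first and last vertices, each pair occurring at most $N$ times. Let $\Gamma$ be the union of the two walks, with $v_\Gamma$ vertices and $e_\Gamma$ edges. Averaging over the signs removes a term unless every edge is used an even number of times, in which case the term is at most $\prod_{f\in\Gamma}h_f^2$. For any edge $f_0$, bounding $h_{f_0}^2$ by $1$ gives
\[
\E\Big(w_{f_0}^2\prod_{f\in\Gamma}h_f^2\Big)\le2N^{1-e_\Gamma}.
\]

The graph $\Gamma$ is connected, and only the two endpoints can have degree one. With $g=e_\Gamma-v_\Gamma+1$ we have $\sum_v(\deg v-2)=2g-2$, so every degree is at most $2g+2$. Name the vertices in order of first appearance. Each of the $2m$ steps goes to a new vertex, or follows one of at most $2g+2$ old edges, or joins an old vertex by a new edge. There are exactly $g$ steps of the last kind, each with at most $2m$ possible targets. So there are at most $(2g+4)^{2m}(2m)^g$ patterns, each with at most $N^{v_\Gamma}$ labelings. For large $N$ we have $2m/N\le\e^{-m/2}$, and $(2g+4)^2\e^{-g/4}\le60$ for all $g\ge0$. Summing also over the at most $N^2$ choices of $f_0$,
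\[
\E\{\|W\|_F^2\,\rho(L)^{2m}\}\le2N^5\sum_{g\ge0}(2g+4)^{2m}(2m/N)^g\le10(60\e^5)^m.
\]
Let $\mathcal G=\{\rho(L)<100\}$. Since $60\e^5<100^2$, we obtain $\E(\|W\|_F^21_{\mathcal G^c})\le10$.

Finally, $W=AH+HA'$, where the diagonal matrices $A$ and $A'$ hold the $a_v$ of the rows and of the columns. Write $\tilde\E$ for expectation over $\tilde E$, and set
\[
S=\tilde\E(1_{\mathcal G}AH),\qquad S'=\tilde\E(1_{\mathcal G}HA'),\qquad R=\tilde\E(1_{\mathcal G^c}W).
\]
These sum to $E$, and $\E\|R\|_F^2\le10$ by Jensen's inequality. The entries of $S$ and $S'$ are bounded in absolute value by $\tilde\E|W_{ij}|\le|E_{ij}|+1$. Also $\tilde\E A_{ii}^2\le2D_{ii}^2$, so for every unit vector $x$,
\[
\|x^\T D^{-1}S\|\le200\,\tilde\E\|AD^{-1}x\|\le200\sqrt2\le K.
\]
The bound for $S'$ follows in the same way.
\end{proof}

\subsection*{Proof of Theorem \ref{th:oracle}}

\begin{proof}
Let $\Delta=\hat M-M$ and $\hat p=\Pen(\hat M)^{1/2}$. By the definition of $\hat M$,
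\begin{equation}
\|\Delta\|_F^2\le2\langle E,\Delta\rangle+\lambda\Pen(M)-\lambda\hat p^2+1.\label{basic}
\end{equation}
Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $M$. Split $E$ as in Theorem \ref{th:split}, and put
\[
\Theta^2=\Pen(M)+\|\Pi_1E\|_F^2+\|E\Pi_2\|_F^2+\|R\|_F^2+\Def.
\]
Since $\|D'\Pi_2\|_F^2=\sum_j\ell_j(M^\T)D_{jj}'^{\,2}\le\Pen(M)$, we have
\begin{equation}
\|S\Pi_2\|_F\le\|E\Pi_2\|_F+\|R\|_F+K\|D'\Pi_2\|_F\le c\Theta.\label{tan}
\end{equation}
Let $\mathcal I=\{i:\ell_i(M)>\varepsilon^2\}$, and let $S_0$ be $S$ with the rows in $\mathcal I$ set to zero. Then $\|D^{-1}S_0\|\le K$, and
\begin{equation}
\|S-S_0\|_F^2\le2\sum_{i\in\mathcal I}D_{ii}^2\le2\varepsilon^{-2}\Pen(M).\label{coh}
\end{equation}

Apply (\ref{rowdec}) to $\hat M$, in the matrix form $\hat M=U\hat M+Z$. Here $U$ has rows $x_i^\T$ and $Z$ has rows $t_iz_i$. Because $\Delta(I-\Pi_2)=\hat M(I-\Pi_2)$,
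\begin{equation}
\langle S_0,\Delta\rangle=\langle S_0\Pi_2,\Delta\rangle+\langle U^\T S_0,\Delta(I-\Pi_2)\rangle+\langle S_0(I-\Pi_2),Z\rangle.\label{three}
\end{equation}
The first term is at most $c\Theta\|\Delta\|_F$ by (\ref{tan}).

For the second term, $E=(Y-\hat M)+\Delta$ gives $D_{ii}\le(N+\|Y_{i\cdot}-\hat M_{i\cdot}\|^2)^{1/2}+\|\Delta_{i\cdot}\|$. Hence, by (\ref{few}),
\[
\|U^\T S_0\|_F\le K\|DU\|_F\le K(\hat p+\varepsilon\|\Delta\|_F).
\]

For the third term, let $i\notin\mathcal I$. Then $x=\Pi_1\delta_i$ is feasible in the definition of $t_i$, so $t_i$ is at most the norm of row $i$ of $(I-\Pi_1)\hat M=(I-\Pi_1)\Delta$. Thus $\sum_{i\notin\mathcal I}t_i^2\le\|\Delta\|_F^2$. The bounds $|S_{ij}|\le|E_{ij}|+1$ and $b_{ij}^2\ge q$, with the Cauchy--Schwarz inequality, give
\[
|\langle S_{i\cdot},z_i\rangle|\le\phi(E_{i\cdot},B_{i\cdot})^{1/2}+2\|B_{i\cdot}\circ z_i\|.
\]
So the third term of (\ref{three}) is at most $\|\Delta\|_F(\Def^{1/2}+2\hat p+\|S\Pi_2\|_F)$.

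Together with (\ref{coh}), these estimates yield
\[
\langle S,\Delta\rangle\le\|\Delta\|_F\{K\varepsilon\|\Delta\|_F+(K+2)\hat p+c\Theta\}.
\]
By transposition the same bound holds for $\langle S',\Delta\rangle$, and $\langle R,\Delta\rangle\le\Theta\|\Delta\|_F$. Therefore
\begin{align*}
2\langle E,\Delta\rangle&\le\tfrac14\|\Delta\|_F^2+4(K+2)\hat p\|\Delta\|_F+c\Theta\|\Delta\|_F\\
&\le\tfrac34\|\Delta\|_F^2+\lambda\hat p^2+c\Theta^2,
\end{align*}
and (\ref{basic}) gives $\|\Delta\|_F^2\le c(\Theta^2+1)$. The projections $\Pi_1,\Pi_2$ and the vectors $z_i(M),z_j(M^\T)$ are nonrandom. Hence, by (\ref{few}),
\[
\E\Theta^2\le4r(M)N+2\varepsilon^{-2}r(M)\max_{i,j}\E b_{ij}^2+c+\E\Def.
\]
Since $b_{ij}^2\ge N$, the theorem follows.
\end{proof}

\subsection*{Proofs of Proposition \ref{prop:ls} and Theorem \ref{th:lower}}

For $t^2\ge2n$, let $F_t$ be the law of the sum of an $N(0,1/2)$ variable and an independent spike. The spike equals $t$ or $-t$ with probability $1/(4t^2)$ each, and is zero otherwise. This law has mean zero and variance one.

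\begin{lemma}\label{lem:hide}
Fix $X$, and let the errors be independent with law $F_t$. Let $\mathcal S\subset\{0,t,-t\}^n$ be a nonempty set of vectors, each with exactly $a\ge1$ nonzero entries and with $\|Qx\|^2\le k$. Put $\pi=|\mathcal S|(4t^2)^{-a}\e^{-k}$. Then every estimator satisfies
\[
\sup_{r(C)\le r}\E\|X\hat C-XC\|_F^2\ge c\,rt^2\min(1,\pi q/r).
\]
For estimators depending only on $PY$, the condition $\|Qx\|^2\le k$ may be replaced by $\|Px\|\ge t/2$, and the factor $\e^{-k}$ may be omitted.
\end{lemma}

\begin{proof}
In both cases $\|Px\|\ge t/2$, because $k\le t^2/2$. Let $\nu_0$ be the law of an error column. Let $\nu_1$ be the law of an error column plus $Px$, with $x$ uniform on $\mathcal S$. A column has no spike with probability $p_0\ge3/4$. With $\varphi$ the $N(0,I/2)$ density, let $\nu$ be the measure with density
\[
\frac{p_0}{|\mathcal S|}\sum_{x\in\mathcal S}\varphi(y-Px)\,1\{\langle y,Qx\rangle\ge0\}.
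\]
Then $\nu\le\nu_1$, and $\nu$ has mass at least $3/8$. On the half-space $\langle y,Qx\rangle\ge0$ we have $\varphi(y-x)\ge\e^{-k}\varphi(y-Px)$. The vector of spikes equals $x$ with probability at least $p_0(4t^2)^{-a}$. Hence $\nu_0\ge\pi\nu$. If only $Py$ is observed, the laws $N(x,I/2)$ and $N(Px,I/2)$ have the same image. The inequality then holds for the image measures without the factor $\e^{-k}$.

Form $r$ disjoint blocks of $m=\lfloor q/r\rfloor$ columns. Independently in each block, let the signal be zero with probability $1/2$. Otherwise place $Px$ in one uniformly chosen column of the block, with $x$ uniform on $\mathcal S$. The resulting signal has the form $XC$ with $r(C)\le r$.

Within a block, the likelihood ratio of the second case to the first is at least $\Lambda=m^{-1}\sum_j(d\nu/d\nu_0)(Y_{\cdot j})$. In the first case, $\E\Lambda\ge3/8$ and $\E\Lambda^2\le1+1/(\pi m)$. By the Paley--Zygmund inequality, the two error probabilities of any test sum to at least $\E\min(1,\Lambda)\ge c\min(1,\pi m)$. Apply this to the test that checks whether the estimate of the block has Frobenius norm at least $t/4$. Whenever this test errs, the squared error on the block is at least $t^2/16$. The other blocks act only as independent randomization, so summing over blocks proves the lemma.
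\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Since $\sum_iP_{ii}=r_x\ge n/2$, at least $n/4$ indices have $P_{ii}\ge1/4$. Apply the last part of Lemma \ref{lem:hide} to the corresponding vectors $t\delta_i$, with $r=1$ and $t^2=2nq$. Then $\pi q\ge1/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The set $\{XC:r(C)\le r\}$ contains linear spaces of dimensions $rr_x$ and $rq$. Gaussian errors therefore give the lower bound
\begin{equation}
r\max(r_x,q).\label{gauss}
\end{equation}
Put $u=(q/r)^{1/(k+4)}$, $w=u/20$ and $t=w\sqrt n$. If $w<2$, then $r_xu^2\le1600r_x$. If $(7w)^k>n/4$, then $r_xu^2\le4u^{k+2}\le4q$. In both cases (\ref{gauss}) suffices, so assume that neither holds.

The vectors $Q\delta_i$ lie in a space of dimension $k$, and their squared norms sum to $k$. So $n'\ge n/2$ of them have norm at most $(2k/n)^{1/2}$. By (F4), these can be divided into $h\le(7w)^k\le n'/2$ classes of diameter at most $\sqrt k/t$. When $k=0$, one class suffices. The number of ordered pairs $i\ne l$ in a common class is at least $n'^2/h-n'\ge n^2/(8h)$. Apply Lemma \ref{lem:hide} to the vectors $t(\delta_i-\delta_l)$. Since $7\e<20$,
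\[
\pi\ge\frac1{128\,w^4(7\e w)^k}\ge\frac r{128\,q}.
\]
The worst-case risk under $F_t$ is thus at least $c\,rnu^2$. Choose $F_t$ if $r_xu^2\ge q$, and the Gaussian law otherwise.
\end{proof}

\subsection*{Proof of Theorem \ref{th:fixed}}

We begin with two tools that are also used in the remaining proofs. For a vector $v$, let $s=s(v)$ be the least number of entries whose deletion leaves a sum of squares at most $25N$. Let $J(v)$ hold the positions of the $s$ entries of largest absolute value. If $b_j^2\ge50N$ for all $j$, then
\begin{equation}
\sum_{j\notin J(v)}v_j^2/b_j^2\le1/2.\label{half}
\end{equation}

\begin{lemma}\label{lem:trim}
Let $v$ have at most $N$ independent entries with $\E v_j^2\le1$. Then $\E4^s\le8$, $\E(v_j^24^s)\le32$, and $\E(v_j^2v_l^24^s)\le128$ for $j\ne l$.
\end{lemma}

\begin{proof}
Let $x\ge1$ be an integer and $\theta=25N/x$. If $s>x$, then $\sum_j\min(v_j^2,\theta)\ge25N$. Indeed, either $x$ of the squares are at least $\theta$, or all squares left after deleting the largest $x$ are below $\theta$. By (F1), $\Pb(s>x)\le(\e/25)^x\le8^{-x}$, which gives the first bound. Setting one entry to zero does not increase $s$ and lowers it by at most one. The other two bounds then follow from independence.
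\end{proof}

The second tool is an inequality for the envelope (\ref{env}). Fix a row $i$, and let $f_j$ be the column $E_{\cdot j}$ with its $i$th entry set to zero. Put
\[
\gamma_j=\frac{\langle Gf_j,\bar g_i\rangle}{(n+\|f_j\|^2)^{1/2}},\qquad V_j=\frac{n+\|f_j\|^2}{n+\|GE_{\cdot j}\|^2/k}.
\]
Since $E_{ij}\|g_i\|=\langle GE_{\cdot j},\bar g_i\rangle-\langle Gf_j,\bar g_i\rangle$,
\begin{equation}
\frac{E_{ij}^2}{b_{ij}^2}\le\frac{2(1+\gamma_j^2V_j)}{\kappa\|g_i\|^2}.\label{entry}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
For bounded $n$, least squares suffices, so let $n$ be large. The kernel of a standard Gaussian $k\times n$ matrix is a uniformly distributed subspace of dimension $r_x$. Let $G$ consist of its first $\lceil64\log n\rceil$ rows. In the rest of this proof, including in (\ref{env}), $k$ denotes this number of rows.

\emph{Step 1: the choice of designs.} Let $J^*$ contain each index independently with probability $k/(32n)$. Let $\alpha_i$ be the probability, over $J^*$, that some unit vector $v$ supported on $J^*\cup\{i\}$ has $\|Gv\|<\sqrt k/4$. We claim that, with probability at least $1-3/n$,
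\begin{itemize}
\item[(a)] $k/4\le\|g_i\|^2\le4k$ for all $i$;
\item[(b)] $n^{-1}\sum_l\exp(\langle g_l,\xi\rangle^2/c_1)\le3$ for all unit $\xi$, where $c_1=8000$;
\item[(c)] $\sum_i\alpha_i\le1$.
\end{itemize}
By (F3), (a) fails with probability $o(1/n)$. For fixed $\xi$, the variables $\exp\{\min(\langle g_l,\xi\rangle^2,4k)/2000\}$ are at most $n^{1/4}$ and have mean at most $2$. By Hoeffding's inequality their average exceeds $3$ with probability at most $\exp(-2\sqrt n)$. A union bound over a $1/2$-net of $5^k$ points, followed by (a), (F4) and convexity, gives (b) outside an event of probability $o(1/n)$. By (F1), $\Pb(|J^*|\ge k/8)\le\e^{-k/32}$. By (F3), any fixed set of at most $k/4$ columns has least singular value below $\sqrt k/4$ with probability at most $\e^{-k/32}$. So $\E\sum_i\alpha_i\le2/n$, and Markov's inequality completes the claim.

Now fix $G$ satisfying (a)--(c) and $GX=0$. Everything below holds for all error laws under Assumption \ref{as:err}.

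\emph{Step 2: linear forms.} Let $v\in\R^n$ have independent centered entries with variance at most one, and let $\eta=G^\T\xi$ for a unit vector $\xi$. For $x\ge1$ put $\tau^2=n/x$ and $v_l^0=v_l1(|v_l|\le\tau)$. Since $|\E v_l^0|\le1/\tau$,
\[
\E\exp(v_l^0\eta_l/\tau)\le1+\tau^{-2}(|\eta_l|+\eta_l^2\e^{|\eta_l|}).
\]
Also $\Pb(|v_l|>\tau)\le\tau^{-2}$. By (b),
\begin{equation}
\E\exp(\langle v^0,\eta\rangle/\tau)\le\e^{cx},\qquad \E\exp\Big(\sum_{l:|v_l|>\tau}\eta_l^2/c_1\Big)\le\e^{3x}.\label{mgf}
\end{equation}
Apply Markov's inequality to these bounds, with both signs of $\eta$, and the Cauchy--Schwarz inequality to $\langle v-v^0,\eta\rangle$. With probability at least $1-3\e^{-x}$ we get $\langle v,\eta\rangle^2\le cx(n+\|v\|^2)$. Taking $v=f_j$ and $\xi=\bar g_i$ shows that, for some $c_2>0$,
\begin{equation}
\E\exp\{c_2(1+\gamma_j^2)\}\le2.\label{subg}
\end{equation}

\emph{Step 3: columns.} Fix $(i,j)$, and use Step 2 with $v=f_j$ and $x=k/32$. Consider three events, all independent of $E_{ij}$:
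\begin{itemize}
\item $\|Gv^0\|\le c\sqrt{nk}$. By (\ref{mgf}) and a union bound over a $1/2$-net, this fails with probability at most $1/n$.
\item $\|v^0\|^2\le\e^2n$. By (F1), this fails with probability at most $1/n$.
\item $\|Gy\|\ge\sqrt k\|y\|/4$ for all $y$ supported on $\{l:|v_l|>\tau\}\cup\{i\}$. The set $\{l:|v_l|>\tau\}$ can be coupled to lie inside $J^*$, so this fails with probability at most $\alpha_i$.
\end{itemize}
On their intersection, taking $y=E_{\cdot j}-v^0$ gives
\begin{equation}
n+\|E_{\cdot j}\|^2\le c_3(n+\|GE_{\cdot j}\|^2/k)\label{reg}
\end{equation}
for a constant $c_3\ge1$. Call column $j$ irregular if (\ref{reg}) fails. By independence and (c),
\begin{equation}
\E\{\|E_{\cdot j}\|^21(j\text{ irregular})\}\le\sum_i(2/n+\alpha_i)\le3.\label{irr}
\end{equation}
If $\kappa\ge c_3$, regular columns have $\phi(E_{\cdot j},B_{\cdot j})=0$. So the columns contribute at most $3q$ to $\E\Def$.

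\emph{Step 4: rows.} In every row, first discard the entries in irregular columns. By (\ref{irr}), the total expected cost is at most $3q$. Fix row $i$, with $J=J(E_{i\cdot})$ and $s=|J|$. In regular columns $V_j\le c_3$. By (\ref{half}), (\ref{entry}) and (a), nothing more need be discarded unless
\[
\sum_{j\in J}(1+\gamma_j^2)>\kappa k/(16c_3).
\]
The $\gamma_j$ are independent of one another and of $E_{i\cdot}$. By (\ref{subg}), this event has conditional probability at most $2^s\exp\{-c_2\kappa k/(16c_3)\}$ given $E_{i\cdot}$. That is at most $2^s/n$ when $\kappa$ is a large enough absolute constant. On this event discard the whole row. By Lemma \ref{lem:trim}, the expected cost is at most $32q/n$ per row.

Thus $\E\Def\le38q$. By (b), $\|G\|^2\le3c_1n$, so (\ref{bmom}) gives $\E b_{ij}^2\le cN$. Theorem \ref{th:oracle} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{th:exact}}

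\begin{proof}
If $k=0$, the claimed order is $r_xq$. Least squares attains it, and Proposition \ref{prop:ls}, whose error law does not depend on $X$, gives the lower bound. So let $1\le k\le n/2$. Given $X$, draw $G$ from the conditional law of a standard Gaussian $k\times n$ matrix given that its kernel is the column space of $X$. By Assumption \ref{as:haar}, $G$ is then standard Gaussian and independent of $E$.

\emph{Lower bound.} Put $u=(q/r)^{1/(k+2)}$, $w=u/20$ and $t=w\sqrt n$. If $n$ is bounded, or $w<2$, or $(7w)^k>n/16$, then $r_xu^2\le c\max(r_x,q)$ and (\ref{gauss}) suffices. Assume that none of these holds.

All coordinates of $g_i$ are at most $1/(5w)$ in absolute value with probability at least $(7w)^{-k}$. By Chebyshev's inequality, with probability at least $3/4$ there are at least $n(7w)^{-k}/2$ such indices. By (F3), with probability at least $3/4$ all eigenvalues of $GG^\T$ are at least $n/25$. As $Q=G^\T(GG^\T)^{-1}G$, on both events each of these indices satisfies
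\[
t^2\|Q\delta_i\|^2\le25w^2\|g_i\|^2\le k.
\]
Hence, with probability at least $1/2$ over $X$, Lemma \ref{lem:hide} applies to the vectors $t\delta_i$, with
\[
\pi\ge\frac1{8w^2(7\e w)^k}\ge\frac r{8q}.
\]
The law $F_t$ does not depend on $X$, so $\mathcal R_r\ge c\,rnu^2$. Together with (\ref{gauss}), this is the lower bound.

\emph{Upper bound.} Use the envelope (\ref{env}). We show that, with expectation over both $G$ and $E$,
\begin{equation}
\E\Def\le cq+c\,nq(c_4/\kappa)^{k/2}.\label{ann}
\end{equation}
Given $E$, $\|GE_{\cdot j}\|^2$ is distributed as $\|E_{\cdot j}\|^2\chi_k^2$. Column $j$ has zero deficiency unless this chi-squared variable is below $k/\kappa$. By (F2), the columns contribute at most $nq(\e/\kappa)^{k/2}$.

Fix row $i$, with $J=J(E_{i\cdot})$ and $s=|J|$. If $s=0$, its deficiency is zero, so let $s\ge1$. Let $\zeta_j$ be the component of $Gf_j$ orthogonal to $g_i$. Since $\|GE_{\cdot j}\|\ge\|\zeta_j\|$,
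\[
V_j\le W_j:=\max\Big(1,\ \frac{n+\|f_j\|^2}{n+\|\zeta_j\|^2/k}\Big).
\]
Put $\gamma=(\gamma_j)_{j\in J}$ and $W_*=\max_{j\in J}W_j$. By (\ref{half}) and (\ref{entry}), the row has zero deficiency unless
\begin{equation}
\|g_i\|^2<4(s+\|\gamma\|^2)W_*/\kappa.\label{bad}
\end{equation}
Given $E$, the quantities $\|g_i\|^2$, $\gamma$ and $W_*$ are mutually independent. Indeed, given also $g_i$, the components of the other $g_l$ along and orthogonal to $g_i$ are independent, and the resulting law of $(\gamma,W_*)$ does not depend on $g_i$.

Given $E$, the vector $\gamma$ is centered Gaussian. Its covariance $\Sigma$ has diagonal entries at most one and off-diagonal entries $|\Sigma_{jl}|\le|\langle f_j,f_l\rangle|/n$. The $f_j$ are independent of $E_{i\cdot}$, and $\E\langle f_j,f_l\rangle^2\le n$ for $j\ne l$. Therefore
\begin{equation}
\Pb(\|\Sigma\|>2\mid E_{i\cdot})\le s^2/n.\label{gram}
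\end{equation}
When $\|\Sigma\|\le2$, the inequality $(x/k)^{k/2}\le2^k\e^{x/8}$ gives
\begin{equation}
\E\big[\{(s+\|\gamma\|^2)/k\}^{k/2}\mid E\big]\le2^k\e^{s/8}2^{s/2}\le2^{k+s}.\label{gam}
\end{equation}

Next write $x_j=\|f_j\|^2/n$, so that $\E x_j\le1$. In distribution, $\|\zeta_j\|^2=\|f_j\|^2\chi_{k-1}^2$, with the chi-squared variable independent of $E$. Thus $W_j\le\min\{1+x_j,\max(1,k/\chi_{k-1}^2)\}$. For $k\le2$ this gives $\E W_j^{k/2}\le2$. For $k\ge3$, use the first bound on one factor $W_j$ and the second on the rest:
\begin{equation}
\E W_j^{k/2}\le2\big\{1+\E(k/\chi^2_{k-1})^{k/2-1}\big\}
=2\Big\{1+\frac{(k/2)^{k/2-1}\,\Gamma(1/2)}{\Gamma((k-1)/2)}\Big\}\le c^k.\label{wmom}
\end{equation}
These bounds also hold given $E_{i\cdot}$, on which $W_j$ does not depend.

Apply (F2) to $\|g_i\|^2$ in (\ref{bad}). Then use (\ref{gram})--(\ref{wmom}) and $W_*^{k/2}\le\sum_{j\in J}W_j^{k/2}$. Given $E_{i\cdot}$, the probability of (\ref{bad}) is at most
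\[
s^2/n+s2^s(c_4/\kappa)^{k/2}\le4^s\{1/n+(c_4/\kappa)^{k/2}\},
\]
for a constant $c_4\ge\e$. On this event the deficiency of the row is at most $\|E_{i\cdot}\|^2$. Lemma \ref{lem:trim} and summation over $i$ prove (\ref{ann}).

Take $\kappa=c_4(q/r)^{2/(k+2)}$, and apply Theorem \ref{th:oracle} conditionally on $(X,G)$. For $r(C)\le r$, the resulting bound does not depend on $C$. By (F3), $\E\|G\|^2\le cn$. So (\ref{bmom}) and (\ref{ann}) show that the expectation of this bound is at most $cr\{q+n(q/r)^{2/(k+2)}\}$, and $n\le2r_x$. Finally, averaging the estimator over $G$ given $X$ removes the randomization and, by Jensen's inequality, does not increase the risk.
\end{proof}

\subsection*{Proof of Theorem \ref{th:best}}

\begin{proof}
Let the $k\times n$ matrix $G$ have independent entries uniform on $[-2,-1]\cup[1,2]$, and let the columns of $X$ be a basis of its kernel. Use the envelope $b_{ij}^2=50N+\kappa(n+\|GY_{\cdot j}\|^2)$. Then $\E(b_{ij}^2\mid G)\le50N+5k\kappa n$.

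In a given row or column $v$, with $s=s(v)$, discard the entries in $J(v)$ for which $E_{ij}^2/b_{ij}^2>1/(2s)$. By (\ref{half}), this suffices. With $\theta=2s/\kappa$ and $f_j$ as above, a discarded entry satisfies
\[
E_{ij}^2>n/\theta,\qquad\|g_i+Gf_j/E_{ij}\|^2<\theta.
\]
Suppose $\theta\le1/4$. Since $\|g_i\|\ge1$, the two inequalities force $\|Gf_j\|^2>n/(4\theta)$. Given $E$, this has probability at most $16k\theta\|f_j\|^2/n$. Given $E$ and $Gf_j$, the second inequality has probability at most $\theta^{k/2}$, because $g_i$ has density at most $2^{-k}$. So, for every value of $\theta$, the entry is discarded with conditional probability at most
\[
c(k)\,\theta^{k/2+1}(1+\|f_j\|^2/n)\le c(k)\,\kappa^{-k/2-1}4^s(1+\|f_j\|^2/n),
\]
where $c(k)$ may change between occurrences.

By Lemma \ref{lem:trim}, $\E\{E_{ij}^24^s(1+\|f_j\|^2/n)\}\le160$. For a row this uses the independence of $f_j$ and $E_{i\cdot}$, and for a column it uses the third bound of the lemma. Hence $\E\Def\le c(k)nq\kappa^{-k/2-1}$. Take $\kappa=(q/r)^{2/(k+4)}$ and apply Theorem \ref{th:oracle} conditionally on $(X,G)$. Averaging over $G$ as in the preceding proof gives the result.
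\end{proof}

\end{document}
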